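\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[4]
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bvarpi}{\boldsymbol{\varpi}}
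\newcommand{\Hr}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\eMV}{\epsilon_{\rm MV}}
\newcommand{\eIP}{\epsilon_{\rm IP}}
\newcommand{\eW}{\epsilon_{\rm W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Attainable Accuracy of Finite-Precision Conjugate Gradient Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-precision matrix-vector products reduce the cost of conjugate gradient (CG)
detection in massive MIMO, but they open a gap between the true and the computed
residuals. For products with normwise error $\eMV$, Fang \emph{et al.} bounded
this gap after $i$ iterations by $\mathcal{O}(i\sqrt{\kappa}\,\eMV)$, where
$\kappa$ is the condition number and convergence is assumed. In this paper, we
determine its worst-case size. First, we replace the factor $i\sqrt{\kappa}$ by
$\sqrt{\min\{i,\,4+\frac12\ln\kappa,\,\frac12\ln(1/\epsilon)\}}$, where
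$\epsilon$ is the total error level of one iteration. The bound holds at every
iteration that passes a scalar test, with no assumption on convergence, iterate
growth, orthogonality or $\kappa$. Then, we construct runs in the normwise error
model that attain all three terms, including their leading constants. Finally,
we show that the test costs no accuracy in the worst-case sense. In mixed
precision, when the test fails, a weighted average of the iterates already has a
normalized residual of order $\epsilon\sqrt{\ln(1/\epsilon)}$, however large
$\kappa$ is.
\end{abstract}

\begin{IEEEkeywords}
Attainable accuracy, conjugate gradient, finite-precision arithmetic, massive
MIMO detection, residual gap
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} detection in a massive multiple-input-multiple-output
(MIMO) uplink requires one Hermitian positive definite system to be solved for
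every received vector. The conjugate gradient (CG) method \cite{HS} does this
with one matrix-vector product per iteration \cite{Yin}. Because this product
dominates the cost, it is the natural operation to move to low precision. The
price is that the recursively computed residual drifts away from the true one.
The size of this drift, called the residual gap, limits the attainable accuracy.

The standard estimate of the gap is due to Greenbaum \cite{G97}. After $i$
iterations it is proportional to $i\Theta_i$, where $\Theta_i$ is the largest
norm of an iterate divided by the norm of the solution. She also pointed out that
$\Theta_i$ is bounded by a constant when the Euclidean error decreases, as it
does for exact CG. Fang \emph{et al.} \cite{Fang} carried this analysis over to a
complex-valued finite-precision CG (FP-CG) detector with three precisions. Their
main theorem bounds the contribution of the matrix-vector products by
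$(2i+1)\Theta_i$ times the error of one product. Assuming that the iteration
converges, it further gives $\Theta_i\le1+\sqrt\kappa$, where $\kappa$ is the
condition number.

Related bounds appear in numerical linear algebra. The authors in \cite{SS,ES}
expressed the gap of inexact Krylov methods as a weighted sum of the product
errors. The authors in \cite{Guo} derived a precision switching rule, assuming
bounded iterates and a product error that is small relative to the product
itself. More recently, Bake, Carson and Ma \cite{BCM} removed the assumption that
the computed residual becomes small. Their analysis requires the product of the
rounding level and $\kappa$ to be small. Their gap bound is linear in $i$ and
contains the iterate norms, and their backward error bound is quadratic in $i$.
Moreover, Sinha \cite{Sinha} gave a precision that suffices to reach a prescribed
backward error in a number of steps equal to the dimension.

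The gap is controlled by the Euclidean length of the path of iterates. For exact
gradient descent and gradient flow on quadratics, the authors in \cite{GBR} proved
that the worst-case length is of order $\sqrt{\ln\kappa}$ in high dimension. The
authors in \cite{HRS} compared exact CG with gradient flow through a
data-dependent change of time. Neither result treats rounding, which destroys the
global orthogonality of CG \cite{G89}. On the other hand, Strako\v{s} and
Tich\'y \cite{ST} showed that the Hestenes--Stiefel identity for the energy error
survives rounding, because it needs only local orthogonality.

These works leave two questions. The first is whether the worst-case gap really
grows with $i$ and with a power of $\kappa$. The second is what can be guaranteed
when $\kappa$ exceeds the reciprocal of the rounding level, as may happen for
strongly correlated channels. This paper answers both, with the following
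contributions.
\begin{itemize}
\item \textbf{Improved attainable accuracy.} We bound the length of the
\emph{computed} CG path by a multiple of
$\sqrt{\min\{i,1+\ln\kappa,\ln(1/\epsilon)\}}$, where $\epsilon$ is the error
level of one iteration. This factor replaces $i\sqrt\kappa$ in \cite{Fang}, and
it replaces the factor $i$ that remains in \cite{G97,BCM} even for bounded
iterates. The convergence assumption is replaced by a scalar test that can be
monitored during the run.
\item \textbf{Matching lower bound.} We construct runs that attain the new bound
with its leading constants. No linear combination of their iterates does better.
\item \textbf{A guarantee for every condition number.} We prove that a weighted
average of the iterates reaches the optimal worst-case accuracy, up to a constant
factor, by the time the test fails.
\end{itemize}

\textit{Organization:} Section \ref{sec:model} sets up the detection problem.
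Section \ref{sec:upper} gives the error model and the main theorem. Section
\ref{sec:tight} treats tightness and stopping, and Section \ref{sec:con}
concludes. All proofs are in the appendices.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\ip{\bv}{\bw}=\Re\{\bv^\Hr\bw\}$. For a format with unit roundoff $u_s$, we put
$\gamma_n^{(s)}=nu_s/(1-nu_s)$. Empty sums are zero.

\section{System Model}\label{sec:model}
A base station with $M$ antennas receives $N$ streams through a channel
$\mathbf{H}\in\mathbb{C}^{M\times N}$ and observes $\mathbf{y}\in\mathbb{C}^M$ in
noise of variance $\sigma_n^2$. A linear detector outputs the solution $\bx$ of
\begin{equation}
\A\bx=\bb,\qquad \bb=\mathbf{H}^\Hr\mathbf{y},
\end{equation}
where $\A=\mathbf{H}^\Hr\mathbf{H}$ for zero forcing and
$\A=\mathbf{H}^\Hr\mathbf{H}+\sigma_n^2\mathbf{I}$ for linear minimum mean squared
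error detection. As in \cite{Fang}, $\A$ and $\bb$ are the given data. No channel
statistics are needed. We assume only that $\A$ is Hermitian positive definite
and that $\bb\ne\mathbf0$, and we write $\kappa=\|\A\|\|\A^{-1}\|$.

\section{Finite-Precision CG Detection}\label{sec:upper}
This section first fixes the algorithm and its error model, and then presents the
improved bound.

\subsection{FP-CG Detection and Error Model}
The detector of \cite[Algorithm 2]{Fang} uses precision $u_{\rm MV}$ for
matrix-vector products, $u_{\rm IP}$ for inner products, and a working precision
$u_{\rm W}$ for everything else. It starts from $\bx_0=\mathbf0$,
$\br_0=\bp_0=\bb$ and $\varrho_0=\bb^\Hr\bb$. Step $j=0,1,\dots$ evaluates
\begin{align*}
\bvarpi_j&=\A\bp_j, & \varphi_j&=\bp_j^\Hr\bvarpi_j,\\
\alpha_j&=\varrho_j/\varphi_j, & \bx_{j+1}&=\bx_j+\alpha_j\bp_j,\\
\br_{j+1}&=\br_j-\alpha_j\bvarpi_j, & \varrho_{j+1}&=\br_{j+1}^\Hr\br_{j+1},\\
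\beta_{j+1}&=\varrho_{j+1}/\varrho_j, & \bp_{j+1}&=\br_{j+1}+\beta_{j+1}\bp_j .
\end{align*}
The run ends if a computed residual vanishes. From now on, these symbols denote
the computed quantities.

\begin{assumption}[\textit{Normwise Error Model}]\label{ass}
Each $\varrho_j$ is real, and
\begin{align*}
\|\bvarpi_j-\A\bp_j\|&\le\eMV\|\A\|\|\bp_j\|,\\
|\varphi_j-\bp_j^\Hr\bvarpi_j|&\le\eIP\|\bp_j\|\|\bvarpi_j\|,\\
\big|\varrho_j-\|\br_j\|^2\big|&\le\eIP\|\br_j\|^2 .
\end{align*}
Each division, scalar-vector product and vector addition has normwise relative
error at most $\eW$. Moreover,
\begin{equation}
0<\epsilon\triangleq\eMV+2\eIP+100\,\eW\le10^{-3}.
\end{equation}
\end{assumption}

In the absence of underflow and overflow, floating-point arithmetic obeys these
error bounds with $\eMV=\sqrt{2N}\gamma_{2N}^{(\rm MV)}$,
$\eIP=\sqrt2\gamma_{2N}^{(\rm IP)}$ and $\eW=\sqrt2\gamma_4^{(\rm W)}$; see
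\cite[Theorem 1]{Fang} and \cite[Lemma 3.5]{Higham}. Any smaller valid constants
may be used instead.

The quantities to be bounded are the normalized gap and the iterate growth,
\begin{equation}
\Delta_i=\frac{\|\bb-\A\bx_i-\br_i\|}{\|\A\|\|\bx\|},\qquad
\Theta_i=\max_{k\le i}\frac{\|\bx_k\|}{\|\bx\|}.
\end{equation}
In this notation, \cite[Theorem 2]{Fang} reads, to first order,
\begin{equation}\label{eq:old}
\Delta_i\le\big[(2i+1)\eMV+\mathcal{O}(iu_{\rm W})\big]\Theta_i
+(i+1)u_{\rm W},
\end{equation}
with $\Theta_i\le1+\sqrt\kappa$ if the iteration converges. The next example shows
that an a priori bound needs some condition on the run.

\begin{example}
Let $\A=\mathrm{diag}(1,\lambda)$ and $\bb=(0,1)^\Tr$, where $0<\lambda\le\eMV$.
Assumption \ref{ass} allows $\bvarpi_0=(0,\nu)^\Tr$ for any $0<\nu<\lambda$. If all
other operations are exact, then $\br_1=\mathbf0$ and
$\Delta_1=\lambda(\lambda/\nu-1)$, which is unbounded as $\nu\to0$.
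\end{example}

Our condition involves only $\|\A\|$ and scalars that the detector already forms.

\begin{definition}[\textit{Admissible Iteration}]
Let
\begin{equation}\label{eq:clock}
S_j=\sum_{k\le j}\frac1{\varrho_k},\quad
h_j=\|\A\|\,|\alpha_j|\varrho_jS_j,\quad
t_i=\sum_{j<i}h_j,
\end{equation}
with $h_j=\infty$ if $\varphi_j=0$. Iteration $i\ge0$ is \emph{admissible} if
$\br_0,\dots,\br_{i-1}$ are nonzero and $\epsilon t_i\le10^{-3}$.
\end{definition}

\subsection{Performance Analysis of FP-CG Detection}
For $i\ge0$, define
\begin{equation}\label{eq:Lambda}
\Lambda_i=\sqrt{\min\Big\{i,\ 4+\tfrac12\ln\kappa,\ \tfrac12\ln\tfrac1\epsilon\Big\}}.
\end{equation}

\begin{theorem}[\textit{Attainable Accuracy of FP-CG}]\label{th:main}
Let Assumption \ref{ass} hold, let $i\ge1$ be admissible, and put
$\delta=\epsilon t_i$. Then
\begin{gather}
\sum_{j<i}\|\alpha_j\bp_j\|\le(1+7\sqrt\delta)\Lambda_i\|\bx\|,\label{eq:path}\\
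\Theta_i\le2.1+11\delta\Lambda_i,\label{eq:growth}\\
\Delta_i\le(1+7\sqrt\delta)\Lambda_i(\eMV+6\eW)+1.01\,i\eW\Theta_i.\label{eq:gap}
\end{gather}
If in addition $\eW\le\eMV^2$, then
\begin{equation}\label{eq:mixed}
\Delta_i\le1.25\,\Lambda_i\,\eMV .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

The condition $\eW\le\eMV^2$ holds in the setting of \cite{Fang}, where the working
format is $\mathtt{fp64}$ and the products use $\mathtt{fp32}$ or a lower
precision. The bound \eqref{eq:gap} also covers uniform precision. Its only term
that is linear in $i$ comes from accumulating $\bx_i$, and it carries no factor of
$N$.

\begin{remark}[\textit{Impact of the Condition Number and the Iteration Count}]
For $\kappa=100$ and an admissible iteration $i=15$, the coefficient of $\eMV$ is
$341$ in \eqref{eq:old} and less than $3.2$ in \eqref{eq:mixed}. The latter
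coefficient stays below $3.2$ at all later admissible iterations. Under
\eqref{eq:mixed}, a gap of at most $\tau$ is ensured by
$\eMV\le\tau/(1.25\sqrt{4+\frac12\ln\kappa})$. This rule concerns the residual;
the resulting error in the symbol estimates can be up to $\kappa$ times larger.
The inner-product precision enters only through $\epsilon$, and thus mainly
through the range of admissible iterations.
\end{remark}

\begin{remark}[\textit{Origin of the Logarithm}]
Let $\|\A\|=1$. In exact arithmetic, step $j$ has length $h_j\mu_j$, where
$\mu_j=S_j^{-1/2}$ is the minimal residual norm, which is also used in \cite{ES}.
Hence CG moves with a nonincreasing speed $\mu(t)$ in the time variable $t$ of
\eqref{eq:clock}. The error identities of \cite{HS} yield
$\int2t\mu(t)^2\,dt\le\|\bx\|^2$, and the Cauchy--Schwarz inequality turns this
into a logarithmic bound on the length $\int\mu(t)\,dt$. The potential behind this
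estimate is the usual one for gradient flow. The main task is to control it after
global orthogonality has been lost. We show that the only nonlocal inner product
involved obeys a recurrence driven by local errors (Lemma \ref{lem:avg}). This
extends the viewpoint of \cite{ST} to the Euclidean geometry of the path.
\end{remark}

\section{Tightness and Stopping of FP-CG Detection}\label{sec:tight}
This section shows that Theorem \ref{th:main} is sharp, and then examines the
range of admissible iterations.

\subsection{Lower Bound on the Attainable Accuracy}
\begin{theorem}[\textit{Worst-Case Runs}]\label{th:lower}
Let $n\ge1$ and $0<\xi<1$, and put
\begin{equation}
\omega=\frac{1-\xi}{1+\xi},\qquad K=\omega^{-2}\xi^{1-n},\qquad\eta=\epsilon K .
\end{equation}
Suppose that $\eta\le5\times10^{-4}$. There are a system of order $n+1$ with
$\kappa\le3K$ and a run obeying Assumption \ref{ass} with the following
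properties. Only the matrix-vector products are inexact, iteration $n$ is
admissible, and $\br_n=\mathbf0$. Every
$\bz\in\mathrm{span}\{\bp_0,\dots,\bp_{n-1}\}$ satisfies
\begin{equation}\label{eq:lower}
\frac{\|\bb-\A\bz\|}{\|\A\|\|\bx\|}\ge(1-4\eta)\sqrt{n\omega}\;\eMV .
\end{equation}
In particular, $\Delta_n$ is at least the right-hand side.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\begin{remark}[\textit{Sharpness of Theorem \ref{th:main}}]
For $\xi=1/3$ we have $K=4\cdot3^{n-1}$, and \eqref{eq:lower} is at least
$0.7\sqrt n\,\eMV$. Given $i\ge1$, $\kappa_0\ge12$ and $\epsilon\le10^{-4}$, take the
largest $n\le i$ with $3K\le\kappa_0$ and $\eta\le5\times10^{-4}$. Together with
\eqref{eq:mixed}, this shows that for $\eW\le\eMV^2$ the largest gap, over all
systems with $\kappa\le\kappa_0$ and all admissible iterations up to $i$, is
within absolute constant factors of
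\begin{equation}
\eMV\sqrt{\min\{i,\ \ln\kappa_0,\ \ln(1/\epsilon)\}} .
\end{equation}

The leading constants in \eqref{eq:Lambda} are also sharp. For fixed $n$, we have
$n\omega\to n$ as $\xi\to0$. For fixed $\xi=e^{-s}$ and $n\to\infty$, we have
$n\omega/\ln(3K)\to\tanh(s/2)/s$, which tends to $\frac12$ as $s\to0$. In both
cases $\eta\to0$ for sufficiently small $\epsilon$. Finally, let $\epsilon\to0$ and
take the largest $n$ with $\eta\le1/\ln(1/\epsilon)$. Then
$\ln K\sim\ln(1/\epsilon)$, so $n\omega/\ln(1/\epsilon)$ has the same limit
$\tanh(s/2)/s$.
\end{remark}

\subsection{Range of Admissible Iterations}
To describe the accuracy reached within the admissible range, we use the smoothed
iterate of Zhou and Walker \cite{ZW},
\begin{equation}
\bz_i=\frac1{S_i}\sum_{k\le i}\frac{\bx_k}{\varrho_k}.
\end{equation}
It can be updated with one extra vector and no extra matrix-vector product.

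\begin{theorem}[\textit{Accuracy Within the Admissible Range}]\label{th:stop}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $1.02\,i\epsilon\kappa\le10^{-3}$, then iteration $i$ is admissible, unless
the run has already ended with a zero residual at an admissible iteration.
\item Let $0<\tau\le\frac12$ and $\ell=\ln(\kappa/\tau^2)$. If
$\epsilon\kappa\ell^2\le3\times10^{-4}$, then $\|\br_i\|\le\tau\|\bb\|$ at some
admissible iteration $i$.
\item For every $\kappa$, there is an admissible $i$ at which either
$\br_i=\mathbf0$, or $\br_i\neq\mathbf0$ and $\epsilon t_{i+1}\ge8\times10^{-4}$.
At every admissible $i$ of the second kind,
\begin{equation}\label{eq:smooth}
\frac{\|\bb-\A\bz_i\|}{\|\A\|\|\bx\|}\le(4100+50\Lambda_i)\epsilon
+1.01\,i\eW\Theta_i .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:stop}.
\end{IEEEproof}

\begin{remark}[\textit{Stopping Without Knowledge of the Condition Number}]
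Under part 1) or 2), the unmodified detector with its usual stopping rule never
leaves the admissible range. Part 3) covers all other channels. One stops at the
last admissible iteration and returns $\bz_i$, or $\bx_i$ if $\br_i=\mathbf0$. If
$\eW\le\eMV^2$, the normalized \emph{true} residual is then
$\mathcal{O}(\epsilon\sqrt{\ln(1/\epsilon)})$ for every $\A$. When
$\eIP=\mathcal{O}(\eMV)$, Theorem \ref{th:lower} shows that this order is optimal.
The two thresholds $8\times10^{-4}$ and $10^{-3}$ allow the sums $t_i$ to be
overestimated by up to $25\%$, so $\|\A\|$ is needed only approximately. Forming
$\bz_i$ in working precision adds $\mathcal{O}(i\eW\Theta_i)$ to \eqref{eq:smooth}.
In agreement with \cite{GR}, smoothing does not reduce the gap itself. Its role is
to provide an iterate whose residual is controlled by $\mu_i$.
\end{remark}

\section{Conclusions}\label{sec:con}
We have determined the worst-case residual gap of mixed-precision CG detection
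over its admissible iterations. It is of order
$\eMV\sqrt{\min\{i,1+\ln\kappa,\ln(1/\epsilon)\}}$, and the leading constants of
the three regimes are sharp. We have also shown that a smoothed iterate reaches a
residual of order $\epsilon\sqrt{\ln(1/\epsilon)}$ for every condition number.

Three limitations should be noted. The lower bound concerns the normwise model, so
it does not show that a particular IEEE implementation attains these errors, or
that the factor $N^{3/2}$ in $\eMV$ is necessary. The threshold $10^{-3}$ and the
constants in \eqref{eq:smooth} are conservative, and they do not certify the
half-precision experiments of \cite{Fang}. Finally, the results apply to an
explicitly preconditioned system, but we have not analyzed rounding errors in the
application of a preconditioner.

\appendices
\section{Proof of \textit{Theorem} \ref{th:main}}\label{app:main}
Assumption \ref{ass}, the numbers $h_j$ and all conclusions are invariant under a
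rescaling of $\A$, so we take $\|\A\|=1$. Throughout this appendix, $i$ is
admissible. Define
\begin{gather*}
\bq_j=\bp_j/\varrho_j,\qquad \psi_j=\alpha_j\varrho_j,\qquad
\bs_j=\alpha_j\bp_j=\psi_j\bq_j,\\
a_j=\bq_j^\Hr\A\bq_j,\qquad \mu_j=S_j^{-1/2},\qquad
\bm_j=\frac1{S_j}\sum_{k\le j}\frac{\br_k}{\varrho_k}.
\end{gather*}
Then $0\le a_j\le\|\bq_j\|^2$, $|\psi_j|=h_j\mu_j^2$, and $\mu_j$ is decreasing. The
scalar $\psi_j$ may be complex. With $\bq_{-1}=\bzeta_0=\mathbf0$, define the local
errors $\bg_j$ and $\bzeta_j$ by
\begin{align}
\br_{j+1}&=\br_j-\A\bs_j-\bg_j,\label{eq:r}\\
\bq_j&=\bq_{j-1}+\br_j/\varrho_j+\bzeta_j.\label{eq:q}
\end{align}
Assumption \ref{ass} gives
\begin{align}
\big|\|\br_j\|^2-\varrho_j\big|&\le\epsilon\varrho_j,\label{eq:M1}\\
|1/\psi_j-a_j|&\le\epsilon\|\bq_j\|^2,\label{eq:M2}\\
\|\bg_j\|&\le(\eMV+3\eW)\|\bs_j\|+\eW\|\br_j\|,\label{eq:M3}\\
\|\bzeta_j\|&\le\eW\|\br_j\|/\varrho_j+3.01\,\eW\|\bq_{j-1}\|.\label{eq:M4}
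\end{align}
For \eqref{eq:M2}, note that
$|\varphi_j-\bp_j^\Hr\A\bp_j|\le(\eMV+2\eIP)\|\bp_j\|^2$, and that the division
makes $\varrho_j/\alpha_j$ differ from $\varphi_j$ by at most $2\eW\|\bp_j\|^2$. If
$\varphi_j=0$, then \eqref{eq:M2} holds with $1/\psi_j=0$. The bound \eqref{eq:M3}
collects the product error and two working-precision operations. In
\eqref{eq:M4}, the vector $\bp_{j-1}$ is affected by three such operations and
$\br_j$ by one.

\subsection{Local Relations}
\begin{lemma}\label{lem:local}
Statement (a) holds for all $j\le i$ with $\br_j\ne\mathbf0$, and (b)--(d) hold for
all $j<i$.
\begin{itemize}
\item[(a)] $\big|\|\bq_j\|^2-S_j\big|\le\epsilon(1+8t_j)S_j\le0.009S_j$. Moreover,
$\|\bzeta_j\|\le0.05\epsilon\sqrt{S_j}$ and
$\|\bq_j-S_j\bm_j\|\le0.06\,\epsilon t_j\sqrt{S_j}$.
\item[(b)] $h_j\ge0.98$ and $\big|\psi_j-|\psi_j|\big|\le2.02\,\epsilon h_j|\psi_j|$.
\item[(c)] $\varrho_jS_j\le3h_j$, $\|\br_j\|\le2\|\bs_j\|$, and
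$\|\bg_j\|\le(\eMV+5\eW)\|\bs_j\|\le\epsilon\|\bs_j\|$.
\item[(d)] $|\bq_j^\Hr\br_j-1|\le3.5\,\epsilon t_{j+1}$ and
$|\bq_j^\Hr\br_{j+1}|\le3.5\,\epsilon t_{j+1}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We assume all statements for the indices below $j$ and prove them for $j$ in the
order given.

(a) For $j=0$ this follows from \eqref{eq:M1}. For $j\ge1$, \eqref{eq:M1} and
\eqref{eq:M4} give $\|\bzeta_j\|\le5\eW\sqrt{S_j}\le0.05\epsilon\sqrt{S_j}$. By
\eqref{eq:q},
\[
\|\bq_j-\bzeta_j\|^2=\|\bq_{j-1}\|^2
+\frac{\|\br_j\|^2/\varrho_j+2\ip{\bq_{j-1}}{\br_j}}{\varrho_j}.
\]
Since $t_j\ge h_{j-1}\ge0.98$, this differs from $S_j$ by at most
\begin{multline*}
\epsilon(1+8t_{j-1})S_{j-1}+\epsilon(1+7t_j)/\varrho_j\\
\le\epsilon(1+8t_j)S_j-0.98\,\epsilon S_j .
\end{multline*}
Adding $\bzeta_j$ changes the squared norm by at most $0.11\epsilon S_j$, which proves
the first bound. The last bound follows from
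$\bq_j-S_j\bm_j=\sum_{k=1}^j\bzeta_k$ and $j\le t_j/0.98$.

(b) By \eqref{eq:M2} and (a),
$S_j/h_j=1/|\psi_j|\le(1+\epsilon)\|\bq_j\|^2\le1.02S_j$. Hence $h_j\ge0.98$.
Multiplying \eqref{eq:M2} by $|\psi_j|$ gives
\begin{equation}\label{eq:psia}
|1-\psi_ja_j|\le1.01\,\epsilon h_j\le0.00101 .
\end{equation}
Thus $a_j>0$ and $h_ja_j\ge0.998S_j$. The bound on the phase follows by applying
$\big|z/|z|-1\big|\le2|z-1|$ to $z=\psi_ja_j$.

(c) Put $\nu_k=\varrho_kS_k\ge1$ and $c_k=\varrho_k\ip{\bq_{k-1}}{\A\bq_k}$, so that
$c_0=0$. For $k<j$, \eqref{eq:q} gives
\begin{align*}
\ip{\br_k+\br_{k+1}}{\A\bq_k}={}&(\varrho_k-\varrho_{k+1})a_k+c_{k+1}-c_k\\
&-\ip{\varrho_k\bzeta_k+\varrho_{k+1}\bzeta_{k+1}}{\A\bq_k}.
\end{align*}
By \eqref{eq:r}, \eqref{eq:M2} and (c) at index $k$, we can write
$\A\bq_k=a_k(\br_k-\br_{k+1})+\bd_k$ with
\[
\|\bd_k\|\le\epsilon\|\bq_k\|^2\|\br_k-\br_{k+1}\|+\epsilon\|\bq_k\| .
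\]
Consequently,
\begin{align*}
c_{k+1}-c_k={}&a_k\big[(\|\br_k\|^2-\varrho_k)-(\|\br_{k+1}\|^2-\varrho_{k+1})\big]\\
&+\ip{\br_k+\br_{k+1}}{\bd_k}\\
&+\ip{\varrho_k\bzeta_k+\varrho_{k+1}\bzeta_{k+1}}{\A\bq_k}.
\end{align*}
The three terms are at most $1.01$, $2.03$ and $0.06$ times
$\epsilon(\nu_k+\nu_{k+1})$, respectively. Here we use (a), \eqref{eq:M1},
$S_k\le S_{k+1}$, $\sqrt{\nu_k}\le\nu_k$, and
$\|\bv+\bw\|\|\bv-\bw\|\le\|\bv\|^2+\|\bw\|^2$. Summing over $k<j$ and using
$\nu_k\le3h_k$ for $k<j$, we obtain
\[
c_j\le8\epsilon\sum_{k\le j}\nu_k\le24\,\epsilon t_j+8\epsilon\nu_j .
\]
On the other hand, $\mathbf0\preceq\A\preceq\mathbf I$ and \eqref{eq:q} imply
\[
\varrho_ja_j-2c_j\le\varrho_j\|\bq_j-\bq_{j-1}\|^2\le2.002+\epsilon\nu_j .
\]
Hence $\varrho_ja_j\le2.05+17\epsilon\nu_j$. Multiplying by $h_j$ gives
$0.998\nu_j\le2.05h_j+0.017\nu_j$, so $\nu_j\le3h_j$. It follows that
$\|\br_j\|^2\le3.003h_j\mu_j^2\le3.07h_j^2\mu_j^2$, whereas (a) gives
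$\|\bs_j\|^2\ge0.99h_j^2\mu_j^2$. Thus $\|\br_j\|\le2\|\bs_j\|$, and \eqref{eq:M3}
completes (c).

(d) By \eqref{eq:q} and \eqref{eq:r},
\begin{align*}
\bq_j^\Hr\br_j-1&=\bq_{j-1}^\Hr\br_j+(\|\br_j\|^2/\varrho_j-1)+\bzeta_j^\Hr\br_j,\\
\bq_j^\Hr\br_{j+1}&=(\bq_j^\Hr\br_j-1)+(1-\psi_ja_j)-\bq_j^\Hr\bg_j .
\end{align*}
By \eqref{eq:M1} and (a)--(c), the last two terms of the first line total at most
$1.2\,\epsilon h_j$ in modulus. By \eqref{eq:psia} and (c), the last two terms of the
second line total at most $2.02\,\epsilon h_j$. Since
$|\bq_{j-1}^\Hr\br_j|\le3.5\,\epsilon t_j$, (d) follows.
\end{IEEEproof}

Lemma \ref{lem:local} implies, for $j<i$,
\begin{align}
\big|\|\bs_j\|^2-h_j^2\mu_j^2\big|&\le8\,\epsilon t_{j+1}h_j^2\mu_j^2,\label{eq:L1}\\
\|\bs_j-h_j\bm_j\|&\le3\,\epsilon t_{j+1}h_j\mu_j,\label{eq:L2}\\
\big|\ip{\bs_j}{\br_j+\br_{j+1}}-h_j\mu_j^2\big|
&\le10\,\epsilon t_{j+1}h_j\mu_j^2.\label{eq:L3}
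\end{align}
Indeed, \eqref{eq:L1} follows from (a) and $8h_j\ge1$. For \eqref{eq:L2}, write
$\bs_j-h_j\bm_j=(\psi_j-|\psi_j|)\bq_j+|\psi_j|(\bq_j-S_j\bm_j)$. The bound
\eqref{eq:L3} combines (b) and (d). We will often use
$\|\bs_j\|\le1.01h_j\mu_j$ and $\|\bm_j\|\le1.01\mu_j$.

\subsection{The Nonlocal Relation}
Define the weighted sums
\[
\bw_j=\sum_{k<j}\frac{S_k}{S_j}\bs_k,\qquad
\bar\bg_j=\sum_{k<j}\frac{S_k}{S_j}\bg_k .
\]
\begin{lemma}\label{lem:avg}
For all $j\le i$ with $\br_j\ne\mathbf0$,
\begin{gather}
\bm_j-\br_j=\A\bw_j+\bar\bg_j,\label{eq:mr}\\
\|\bw_j\|\le1.01\,t_j\mu_j,\qquad\|\bar\bg_j\|\le1.01\,\epsilon t_j\mu_j,\label{eq:w}\\
|\ip{\br_j}{\bw_j}|\le22\,\epsilon t_j^2\mu_j^2.\label{eq:D}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Summation by parts gives $S_j(\bm_j-\br_j)=\sum_{k<j}S_k(\br_k-\br_{k+1})$, which
is \eqref{eq:mr}. The bounds \eqref{eq:w} follow from $(S_k/S_j)\mu_k\le\mu_j$ for
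$k<j$.

Put $D_j=S_j\ip{\br_j}{\bw_j}$, so that $D_0=0$. Using
$S_{j+1}\bw_{j+1}=S_j(\bw_j+\bs_j)$, \eqref{eq:r} and \eqref{eq:mr}, we find
\begin{align*}
\frac{D_{j+1}-D_j}{S_j}
&=\ip{\bs_j}{\br_{j+1}}-\ip{\bs_j}{\A\bw_j}-\ip{\bg_j}{\bw_j}\\
&=\ip{\bs_j}{\br_j+\br_{j+1}-\bm_j}\\
&\quad+\ip{\bs_j}{\bar\bg_j}-\ip{\bg_j}{\bw_j}.
\end{align*}
Since $h_j\ip{\bs_j}{\bm_j}=\|\bs_j\|^2-\ip{\bs_j}{\bs_j-h_j\bm_j}$, the bounds
\eqref{eq:L1} and \eqref{eq:L2} show that $\ip{\bs_j}{\bm_j}$ is within
$12\,\epsilon t_{j+1}h_j\mu_j^2$ of $h_j\mu_j^2$. Together with \eqref{eq:L3} and
\eqref{eq:w}, this yields
\[
|D_{j+1}-D_j|\le\epsilon h_j(22t_{j+1}+2.05t_j)\le22\,\epsilon(t_{j+1}^2-t_j^2).
\]
Summation proves \eqref{eq:D}.
\end{IEEEproof}

\subsection{An Almost Conserved Potential}
Let $\tilde\bx_j=\sum_{k<j}\bs_k$, $\be_j=\bx-\tilde\bx_j$ and
$\G_j=\sum_{k<j}\bg_k$. By \eqref{eq:r},
\begin{equation}\label{eq:true}
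\A\be_j=\br_j+\G_j .
\end{equation}
Put $\mu(t)=\mu_j$ for $t_j\le t<t_{j+1}$, and define
\begin{gather*}
L_n=\int_0^{t_n}\mu(t)\,dt,\qquad \Omega_n^2=\int_0^{t_n}2t\mu(t)^2\,dt,\\
E_n=\ip{\be_n}{\A\be_n},\qquad \Phi_n=\|\be_n\|^2+2t_nE_n+\Omega_n^2 .
\end{gather*}
Finally, let $R_n=\max_{j\le n}\sqrt{\Phi_j}$. Note that $\Phi_0=\|\bx\|^2$. Since
$\mu$ is nonincreasing,
\begin{equation}\label{eq:tmu}
t_{j+1}\mu_j\le\Omega_{j+1}\le R_n\qquad(j<n).
\end{equation}

\begin{lemma}\label{lem:pot}
For $n\le i$,
\[
R_n^2\le\|\bx\|^2+\epsilon t_n\big(8.2L_nR_n+78R_n^2\big).
\]
\end{lemma}
\begin{IEEEproof}
Fix $j<n$, and write $L=L_n$ and $R=R_n$. Direct expansion gives
$\Phi_{j+1}-\Phi_j=2X_1+X_2-2X_3$, where
\begin{align*}
X_1&=h_jE_j-\ip{\be_j}{\bs_j},\\
X_2&=\|\bs_j\|^2-h_j^2\mu_j^2,\\
X_3&=t_{j+1}\big(E_j-E_{j+1}-h_j\mu_j^2\big).
\end{align*}
Each of $\G_j$, $\G_{j+1}$ and $\G_j-\bar\bg_j$ has norm at most
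$\sum_{k<n}\|\bg_k\|\le1.01\epsilon L$. By \eqref{eq:true} and \eqref{eq:mr},
\begin{align*}
X_1={}&h_j\big[\ip{\be_j}{\G_j-\bar\bg_j}-\ip{\G_j}{\bw_j}-\ip{\br_j}{\bw_j}\big]\\
&-\ip{\be_j}{\bs_j-h_j\bm_j}.
\end{align*}
Using $\|\be_j\|\le R$, \eqref{eq:L2}, \eqref{eq:w}, \eqref{eq:D} and \eqref{eq:tmu},
we obtain
\[
|X_1|\le\epsilon h_j(2.04LR+25R^2).
\]
Next, \eqref{eq:L1} and $h_j\le t_{j+1}$ give $|X_2|\le8\epsilon h_jR^2$. Finally,
$E_j-E_{j+1}=\ip{\bs_j}{\br_j+\br_{j+1}+\G_j+\G_{j+1}}$, so \eqref{eq:L3} gives
\[
|X_3|\le\epsilon h_j(2.05LR+10R^2).
\]
Thus $|\Phi_{j+1}-\Phi_j|\le\epsilon h_j(8.2LR+78R^2)$, and summation proves the
lemma.
\end{IEEEproof}

\subsection{From the Potential to the Path Length}
The next lemma controls the part of the path beyond time $\kappa$.

\begin{lemma}\label{lem:energy}
Suppose that $\epsilon\kappa\le10^{-3}$, and let $F_j=\ip{\br_j}{\A^{-1}\br_j}$. For
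$j<i$,
\begin{align}
F_j&\le(1.05\kappa+44\,\epsilon t_j^2)\mu_j^2,\label{eq:F1}\\
F_j-F_{j+1}&\ge0.98\,h_j\mu_j^2.\label{eq:F2}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\|\A^{-1}\br_j\|^2\le\kappa F_j$. By Lemma \ref{lem:avg},
\begin{align*}
F_j&=\ip{\A^{-1}\br_j}{\bm_j-\bar\bg_j}-\ip{\br_j}{\bw_j}\\
&\le1.02\sqrt{\kappa F_j}\,\mu_j+22\,\epsilon t_j^2\mu_j^2 .
\end{align*}
The inequality $\sqrt{ab}\le(a+b)/2$ gives \eqref{eq:F1}, and hence
$\epsilon\|\A^{-1}\br_j\|\le0.0011\mu_j$. Moreover,
$\epsilon\|\bs_j+\A^{-1}\bg_j\|\le0.0011\mu_j$, because $\epsilon h_j\le10^{-3}$. By
\eqref{eq:r}, it follows that $\epsilon\|\A^{-1}(\br_j+\br_{j+1})\|\le0.004\mu_j$. Now
\[
F_j-F_{j+1}=\ip{\bs_j}{\br_j+\br_{j+1}}+\ip{\bg_j}{\A^{-1}(\br_j+\br_{j+1})}.
\]
The first term is at least $0.99h_j\mu_j^2$ by \eqref{eq:L3}, and the second has
modulus at most $0.005h_j\mu_j^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:length}
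For $1\le n\le i$, we have $L_n\le\Lambda_i\Omega_n$.
\end{lemma}
\begin{IEEEproof}
First, $h_j^2\le t_{j+1}^2-t_j^2$ gives $L_n^2\le n\Omega_n^2$.

Second, let $t_1\le T\le t_n$. By the Cauchy--Schwarz inequality,
\[
\int_0^T\mu\le t_1\mu_0+\Big(\tfrac12\ln\tfrac T{t_1}\Big)^{1/2}
\Big(\int_{t_1}^T2t\mu^2\Big)^{1/2}.
\]
Since $t_1^2\mu_0^2=\int_0^{t_1}2t\mu^2$, a second application gives
\begin{equation}\label{eq:head}
\Big(\int_0^T\mu\Big)^2\le\Big(1+\tfrac12\ln\tfrac T{t_1}\Big)\int_0^T2t\mu^2 .
\end{equation}
Taking $T=t_n$ and using $t_n/t_1\le1/(980\epsilon)$, we obtain
$L_n^2\le\frac12\ln(1/\epsilon)\,\Omega_n^2$.

Third, let $T=\max\{\kappa,t_1\}$, so that $T/t_1\le\kappa/0.98$. If $t_n\le T$,
then \eqref{eq:head} at $t_n$ gives $L_n^2\le(4+\frac12\ln\kappa)\Omega_n^2$.
Otherwise $\epsilon\kappa\le\epsilon t_n\le10^{-3}$, and Lemma \ref{lem:energy}
applies. Put $Q(t)=\int_t^{t_n}\mu^2$ and $B(t)=1.1\kappa+0.05t$. For
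$t_j\le t<t_{j+1}$ with $j<n$,
\[
Q(t)\le F_j/0.98\le B(t)\mu(t)^2 .
\]
Hence, away from the points $t_j$,
\[
-2\frac{d}{dt}\sqrt{BQ}=\mu^2\sqrt{B/Q}-0.05\sqrt{Q/B}\ge0.95\mu .
\]
Integrating from $t$ to $t_n$, where $T\le t<t_n$, gives
\[
\int_t^{t_n}\mu\le\frac{2B(t)\mu(t)}{0.95}\le2.5\,t\mu(t).
\]
Therefore,
\[
\Big(\int_T^{t_n}\mu\Big)^2=2\int_T^{t_n}\mu(t)\Big(\int_t^{t_n}\mu\Big)dt
\le2.5\int_T^{t_n}2t\mu^2 .
\]
Combining this with \eqref{eq:head} by the Cauchy--Schwarz inequality yields
$L_n^2\le(3.5+\frac12\ln(T/t_1))\Omega_n^2\le(4+\frac12\ln\kappa)\Omega_n^2$.
\end{IEEEproof}

\subsection{Completion of the Proof}
Let $\theta=2\sqrt\delta<1$, and let $n$ be the number of indices $j<i$ with
$\mu_j>\theta L_i/t_i$. These indices are $0,\dots,n-1$, and $n\ge1$ because
$L_i\le\mu_0t_i$. The remaining steps contribute at most $\theta L_i$ to $L_i$.
Hence Lemma \ref{lem:length} gives
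\[
(1-\theta)L_i\le L_n\le\Lambda_iR_n .
\]
By \eqref{eq:tmu}, $\theta L_it_n/t_i\le R_n$, so
$\epsilon t_nL_n\le\frac12\sqrt\delta R_n$. Since
$4.1\sqrt\delta+78\delta\le6.6\sqrt\delta$, Lemma \ref{lem:pot} yields
$(1-6.6\sqrt\delta)R_n^2\le\|\bx\|^2$. Together with \eqref{eq:L1}, this gives
\[
\sum_{j<i}\|\bs_j\|\le(1+4\delta)L_i\le f(\sqrt\delta)\Lambda_i\|\bx\|,
\]
where $f(s)=(1+4s^2)(1-2s)^{-1}(1-6.6s)^{-1/2}$. The Taylor coefficients of $f$ are
nonnegative, so $f$ is convex on $[0,0.0317]$. Since $f(0)=1$ and
$f(0.0317)<1.21$, we have $f(s)\le1+7s$ on this interval. This proves
\eqref{eq:path}, and also
\begin{equation}\label{eq:Lfinal}
\max\Big\{L_i,\ \sum_{j<i}\|\bs_j\|\Big\}\le1.23\Lambda_i\|\bx\| .
\end{equation}

Next, apply Lemma \ref{lem:pot} with $n=i$ and divide by $R_i\ge\|\bx\|$. This gives
$(1-78\delta)R_i\le\|\bx\|+8.2\delta L_i$, and hence
\begin{equation}\label{eq:Rfinal}
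R_i\le(1.085+10.94\,\delta\Lambda_i)\|\bx\| .
\end{equation}
The update of the iterate satisfies
$\|\bx_{j+1}-\bx_j-\bs_j\|\le\eW\|\bs_j\|+1.01\eW\|\bx_{j+1}\|$. Thus, for $k\le i$,
\begin{equation}\label{eq:xerr}
\|\bx_k-\tilde\bx_k\|\le\eW\sum_{j<i}\|\bs_j\|+1.01\,i\eW\Theta_i\|\bx\| .
\end{equation}
We have $\|\tilde\bx_k\|\le\|\bx\|+R_i$ and $\eW\le i\eW\le\delta/98$. Therefore,
\[
\Theta_i\le2.085+10.96\,\delta\Lambda_i+1.1\times10^{-5}\Theta_i,
\]
which implies \eqref{eq:growth}.

By \eqref{eq:true}, $\bb-\A\bx_i-\br_i=\G_i+\A(\tilde\bx_i-\bx_i)$. Lemma
\ref{lem:local}(c), \eqref{eq:xerr} and \eqref{eq:path} now give \eqref{eq:gap}.

Finally, suppose that $\eW\le\eMV^2$. Then $6\eW\le0.006\,\eMV$, and
$i\le1/(980\epsilon)$ gives $i\eW\le0.00103\,\eMV$. Since $\Lambda_i\ge1$, we also have
$\Theta_i\le2.2\Lambda_i$. Substitution into \eqref{eq:gap} proves \eqref{eq:mixed}.
\hfill$\blacksquare$

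\section{Proof of \textit{Theorem} \ref{th:lower}}\label{app:lower}
We first build an exact CG run with $n$ steps of unit length. Let
$\bu_0,\dots,\bu_{n-1}$ be the standard basis of $\mathbb{R}^n$, and set
\[
\bv_0=\bu_0,\qquad\bv_j=\xi\bv_{j-1}+\sqrt{1-\xi^2}\,\bu_j .
\]
Then $\bv_j^\Tr\bv_k=\xi^{|j-k|}$. This Toeplitz matrix has the symbol
$(1-\xi^2)/|1-\xi z|^2$, $|z|=1$, so its eigenvalues lie in $[\omega,1/\omega]$. Put
$\mu_j=\omega\xi^j$, and define $\J$ and $T$ by
\[
\J^{-1}=\sum_{j<n}\frac{\bv_j\bv_j^\Tr}{\mu_j},\qquad T=\sum_{j<n}\frac1{\mu_j}.
\]
We have $\J^{-1}\succeq\omega^{-1}\sum_j\bv_j\bv_j^\Tr\succeq\mathbf I$, so
$\|\J\|\le1$. Moreover, $\|\J^{-1}\|\le T$ and $n\le T\le K$.

Let $\br_0=\mu_0\bu_0$, let $\br_j=\mu_j\bu_j/\sqrt{1-\xi^2}$ for $1\le j<n$, and let
$\br_n=\mathbf0$. The product $\bv_k^\Tr\br_j$ equals $\mu_k$ for $k\ge j$ and
vanishes for $k<j$. Hence $\J^{-1}\br_j=\sum_{k\ge j}\bv_k$, and
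\[
\J\bv_j=\br_j-\br_{j+1},\qquad\bv_j^\Tr\J\bv_j=\mu_j .
\]
The recursion for $\bv_j$ also gives
$\sum_{k\le j}\br_k/\|\br_k\|^2=\bv_j/\mu_j$. By induction, exact CG for $\J$ with
right-hand side $\br_0$ has the residuals $\br_j$, and
\[
\bp_j=\frac{\varrho_j}{\mu_j}\bv_j,\qquad\alpha_j=\frac{\mu_j}{\varrho_j},\qquad
S_j=\frac1{\mu_j^2}.
\]

Next, we embed this run in a larger system. Let
$\bd=\bu_0+\sqrt\omega\sum_{j\ge1}\bu_j$. Then $\|\bd\|^2\le n$, and induction shows
that $\bd^\Tr\bv_j=1$ for all $j$. Define
\[
\A=\begin{bmatrix}\J&-\eMV\bd\\-\eMV\bd^\Tr&1\end{bmatrix},\quad
\bb=\begin{bmatrix}\br_0\\0\end{bmatrix},\quad
\bc=\begin{bmatrix}\eMV\J^{-1}\bd\\1\end{bmatrix}.
\]
Since $\bd^\Tr\J^{-1}\bd=T$ and $\|\J^{-1}\bd\|\le T$, the Schur complement
$1-\eMV^2T$ is at least $1-\eta^2$, and $\|\bc\|\le1+\eta$. Thus $\A$ is positive
definite, $1\le\|\A\|\le1+\eta$, and
\[
\A^{-1}=\begin{bmatrix}\J^{-1}&\mathbf0\\\mathbf0^\Tr&0\end{bmatrix}
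+\frac{\bc\bc^\Tr}{1-\eMV^2T}.
\]
It follows that $\kappa\le(1+\eta)(K+1.01)\le3K$. Furthermore,
$\bc^\Tr\bb=n\eMV\le\eta$, so
\[
\|\bx\|\le\Big\|\sum_{j<n}\bv_j\Big\|+2\eta\le(1+2\eta)\sqrt{n/\omega}.
\]

Now run FP-CG on $\A$ and $\bb$. For the direction $(\bp_j^\Tr,0)^\Tr$, return the
product $((\J\bp_j)^\Tr,0)^\Tr$, and perform all other operations exactly. The
product error has norm $\eMV|\bd^\Tr\bp_j|=\eMV\|\bp_j\|$, so Assumption \ref{ass}
holds. The run is the exact run for $\J$ with a zero coordinate appended. Hence it
ends with $\br_n=\mathbf0$, and $\epsilon t_n=\epsilon\|\A\|T\le(1+\eta)\eta\le10^{-3}$.

Every $\bz$ in the span of the directions has a zero last entry, whereas $\A\bc$ is
supported on the last entry. Therefore $\bc^\Tr\A\bz=0$, and
\[
\|\bb-\A\bz\|\ge\frac{\bc^\Tr\bb}{\|\bc\|}\ge\frac{n\eMV}{1+\eta}.
\]
Dividing by $\|\A\|\|\bx\|$ and using $(1+\eta)^{-2}(1+2\eta)^{-1}\ge1-4\eta$ proves
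\eqref{eq:lower}.\hfill$\blacksquare$

\section{Proof of \textit{Theorem} \ref{th:stop}}\label{app:stop}
We keep the normalization and the notation of Appendix \ref{app:main}.

1) Suppose that $\epsilon\kappa\le10^{-3}$, that $j$ is admissible, and that
$\br_j\ne\mathbf0$. By \eqref{eq:M2} and Lemma \ref{lem:local}(a),
\[
\frac1{|\psi_j|}\ge\Big(\frac1\kappa-\epsilon\Big)\|\bq_j\|^2\ge\frac{0.99S_j}\kappa .
\]
Hence $\varphi_j\ne0$ and $h_j\le1.02\kappa$. The claim follows by induction on $j$.

2) We have $\ell>1.38$, so $\epsilon\kappa\le10^{-3}$. If $j$ is admissible,
$\br_j\ne\mathbf0$ and $t_j<2\kappa\ell$, then $t_{j+1}\le3\kappa\ell$ by the preceding
bound. Thus $j+1$ is admissible. Since $h_j\ge0.98$, either a residual vanishes at
an admissible iteration, or there is a first $i$ with $t_i\ge2\kappa\ell$ and this
$i$ is admissible. In the latter case, $44\epsilon t_j^2\le0.06\kappa$ for $j<i$. Lemma
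\ref{lem:energy} then gives $F_{j+1}\le(1-0.88h_j/\kappa)F_j$, and so
\[
\|\br_i\|^2\le F_i\le e^{-\ell}F_0\le\tau^2\|\bb\|^2 .
\]

3) Iteration $0$ is admissible, and $h_j\ge0.98$ within the admissible range. Hence
there is a last admissible iteration, and it is of one of the two stated kinds.

Let $i$ be admissible and of the second kind. Put $R=R_i$ and
$\Gamma=1.01\epsilon L_i$. The bounds \eqref{eq:Lfinal}--\eqref{eq:xerr} hold for
$i\ge1$, and they are trivial for $i=0$. Define
\[
\tilde\bz=\frac1{S_i}\sum_{k\le i}\frac{\tilde\bx_k}{\varrho_k}=\tilde\bx_i-\bw_i,
\qquad\mathbf f=\bb-\A\tilde\bz .
\]
By \eqref{eq:true} and \eqref{eq:mr}, $\mathbf f=\bm_i+\G_i-\bar\bg_i$. Therefore,
\begin{equation}\label{eq:f}
\|\mathbf f-\bm_i\|\le\Gamma,\qquad\|\mathbf f\|\le1.01\mu_i+\Gamma .
\end{equation}
Moreover, $t_i\mu_i\le\Omega_i\le R$.

If $\epsilon t_i\ge4\times10^{-4}$, then $\mu_i\le2500\epsilon R$, and hence
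$\|\mathbf f\|\le2525\epsilon R+\Gamma$.

Otherwise $\epsilon h_i\ge4\times10^{-4}$. By \eqref{eq:M2} and Lemma
\ref{lem:local}(a),
\[
a_i\le S_i/h_i+1.01\epsilon S_i\le2502\,\epsilon S_i,\qquad\ip{\bq_i}{\bm_i}\ge0.99 .
\]
Since $\|\be_i\|^2+\Omega_i^2\le R^2$, we also have
$\|\bx-\tilde\bz\|\le\|\be_i\|+1.01\Omega_i\le1.43R$. The Cauchy--Schwarz inequality
in the inner product defined by $\A$ gives
\[
\ip{\bq_i}{\mathbf f}\le\sqrt{a_i\ip{\bx-\tilde\bz}{\mathbf f}}
\le\mu_i^{-1}\sqrt{3578\,\epsilon R\|\mathbf f\|}.
\]
Together with \eqref{eq:f}, this yields
$0.99\mu_i\le\sqrt{3578\,\epsilon R\|\mathbf f\|}+1.01\Gamma$, and then
\[
\|\mathbf f\|\le\sqrt{3730\,\epsilon R\|\mathbf f\|}+2.04\Gamma .
\]

In both cases, we conclude that $\|\mathbf f\|\le3730\epsilon R+4.08\Gamma$. By
\eqref{eq:Lfinal} and \eqref{eq:Rfinal}, this is at most
$(4050+47\Lambda_i)\epsilon\|\bx\|$. Finally, $\bz_i-\tilde\bz$ is a convex combination
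of the vectors $\bx_k-\tilde\bx_k$, so it obeys the bound \eqref{eq:xerr}. Adding the
two estimates proves \eqref{eq:smooth}.\hfill$\blacksquare$

\end{document}
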